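# SELECTION BIAS IN GRAPH SUBSAMPLING: A SHARP SIZE THRESHOLD FOR COUNTING COMMUNITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large graphs are often studied through small induced subgraphs. Methods such as the Ollivier Ricci curvature gradient subsampler (ORG-sub) inspect the edges in order to reach every community. However, a subgraph chosen this way need not follow the model of the full graph. We determine the size at which this selection bias disappears. Consider a fixed stochastic block model with $n$ nodes, edge probabilities of order $\rho$, and $n\rho\ge(\ln n)^{1+c}$. Allow any subsampler, efficient or not, that takes $\tilde n$ nodes with a prescribed positive share from each community. We prove that $\tilde n\rho=(2/\Lambda)\ln(n\rho)$ is the sharp threshold below which such a subsampler can imitate another block model with vanishing total variation error. Here $\Lambda$ is an explicit divergence between the two models. This gives the exact constant at which a consistent estimator of the number of communities can be protected from underestimation for all such subsamplers. Protection from overestimation as well is possible exactly when $\tilde n\rho/\ln(n\rho)\to\infty$. For two equal communities with constant edge probabilities, the underestimation threshold is attained by ORG-sub itself, if each step may miss the largest gradient by a small tolerance and the choice within that tolerance is worst-case.

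## 1 INTRODUCTION

Many networks are too large for the statistical procedures designed for them. Estimating the number of communities $M$ is a typical case, since accurate procedures such as network cross-validation (Li et al., 2020) are expensive. A natural remedy is to run the procedure on the subgraph induced by $\tilde n\ll n$ nodes.

**Graph subsampling.** Existing theory mostly concerns nodes drawn independently of the edges (Deng et al., 2023; Chakrabarty et al., 2025). To capture small communities, Wu et al. (2023) proposed ORG-sub, which uses the Ollivier Ricci (OR) curvature of the edges to decide where to go next. Their guarantee for the stochastic block model (SBM) has two steps. Their Theorem 4.1 states that every community is reached when $\tilde n/n\to1$. Their Corollary 4.1.2 then applies Li et al. (2020) to the subgraph, and states that $M$ is not underestimated if $\tilde n\rho/\ln\tilde n\to\infty$, where $\rho$ is the edge density. The method is intended for $\tilde n\ll n$, so we ask how far the subsample size in such a guarantee can be reduced.

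**Selection bias.** The second step treats the subgraph as a fresh SBM sample, although its nodes were chosen by looking at its edges. We grant the first step in a strong form, by assuming that every community receives a prescribed positive share of the subsample. We then determine what this coverage can guarantee.

**A sharp threshold.** Our results hold for fixed block models with positive entries and $n\rho\ge(\ln n)^{1+c}$.

- We find the sharp size below which a subsampler with the prescribed shares can output a graph that no test distinguishes from another block model (Theorem 3.2).
- We deduce the sharp conditions for estimating $M$ under all such subsamplers (Theorem 4.1). The correct scale for $\tilde n\rho$ is $\ln(n\rho)$ rather than $\ln\tilde n$.
- For two equal communities with constant edge probabilities, we show that the threshold is also sharp for ORG-sub with a worst-case tolerance in each step (Theorem 4.2).

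The closest earlier results are the bounds of Arias-Castro & Verzelen (2014) and Verzelen & Arias-Castro (2015) for detecting a planted dense subgraph. If planting a subgraph is undetectable, then a subgraph with nearly the same law can be selected. For $\rho\ll n^{-2/3}$, however, the edge count typically detects the planting at our threshold size. Our main technical result shows that selection still succeeds up to the first-moment bound. Appendix B credits the tools that we use.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND DEFINITIONS

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $\mathrm{KL}(x\|y)$ for the Kullback–Leibler divergence between Bernoulli laws and $d_{TV}$ for total variation distance. Either $\rho\equiv1$ (the dense case) or $\rho\to0$ (the sparse case). Throughout, for a fixed $c>0$,

$$n\rho\ge(\ln n)^{1+c},\qquad \tilde n\le n,\qquad \tilde n\to\infty,\qquad \frac{\tilde n\rho}{\ln(n\rho)}\to\lambda\in[0,\infty].\tag{1}$$

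**Definition 2.1** (Block model). A block model with $M$ communities is a pair $(\pi,B)$ that does not depend on $n$. Here $\pi$ is a positive probability vector, and $B\in(0,1)^{M\times M}$ is symmetric with distinct rows. Under the law $\mathcal B(k;\pi,B)$, the nodes $1,\dots,k$ receive independent labels from $\pi$, and nodes with labels $a,b$ are joined independently with probability $\rho B_{ab}$.

The full graph is $G\sim\mathcal B(n;\pi,B)$, with communities $V_1,\dots,V_M$. The model of Wu et al. (2023) has $B_{aa}=p_{in}^{(a)}>p_{out}=B_{ab}$ for $a\ne b$. Our proofs condition on the labels, so they also cover its fixed community sizes.

**Definition 2.2** (Subsampler). A subsampler is a randomized rule that outputs a list $S$ of $\tilde n$ distinct nodes. The induced graph $G[S]$ is regarded as a graph on $[\tilde n]$. The subsampler *has shares $w$* if $|S\cap V_a|/\tilde n\to w_a$ in probability for every $a$, where $w$ is a fixed positive probability vector.

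The rule may use $G$, the parameters and the partition. Access to the partition is only a convenience: under (1), it can be recovered exactly from $G$ w.h.p. (Bickel & Chen, 2009), with its parts named up to the symmetries of $(\pi,B)$. An estimator sees only $G[S]$, $n$ and $\rho$.

**Definition 2.3** (Imitation cost). Let $h(x,y)=\mathrm{KL}(x\|y)$ in the dense case and $h(x,y)=x\ln(x/y)-x+y$ in the sparse case. For a nonnegative $M\times m$ array $\gamma$ and a symmetric $C\in[0,1]^{m\times m}$, put

$$\Phi(\gamma,C)=\max_{0\le u\le\gamma}\ \frac1{|u|}\sum_{a,a',b,b'}u_{aa'}u_{bb'}\,h(C_{a'b'},B_{ab}).\tag{2}$$

The inequalities are entrywise, $|u|$ is the sum of the entries, and the ratio is zero at $u=0$. The cost of a block model $(w',B')$ is

$$\Lambda(w',B')=\min_\gamma\Phi(\gamma,B'),$$

where $\gamma$ has row sums $w$ and column sums $w'$.

The function $\Phi$ is continuous, as one sees by writing $u_{aa'}=t_{aa'}\gamma_{aa'}$ with $t_{aa'}\in[0,1]$. Also, $\mathrm{KL}(\rho x\|\rho y)/\rho\to h(x,y)$ locally uniformly.

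### 2.2 OLLIVIER RICCI CURVATURE AND ORG-SUB

Let $m_x$ put mass $1/2$ on node $x$ and spread the rest uniformly over its neighbors. The OR curvature of an edge is $\kappa(x,y)=1-W(m_x,m_y)$, where $W$ is the Wasserstein distance for the graph metric (Lin et al., 2011). Let $\Delta(e)$ be the set of edges sharing exactly one node with $e$. ORG-sub moves from $e_t$ to the edge $e\in\Delta(e_t)$ with the largest gradient $|\kappa(e)-\kappa(e_t)|$. The complexity analysis of Wu et al. (2023) uses approximate optimal transport, which motivates allowing a tolerance.

**Definition 2.4** ($\eta$-run). An $\eta$-run of ORG-sub starts at a uniformly random edge $e_1$. At each step it chooses an edge $e_{t+1}\in\Delta(e_t)$ that adds a new node and whose gradient is within $\eta$ of the maximum over $\Delta(e_t)$. The choice may depend on $G$ in any way. The run stops at $\tilde n$ nodes and lists them in random order.

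Requiring a new node prevents the walk from oscillating between two edges.

## 3 SUBSAMPLE SIZE AND COMMUNITY STRUCTURE

### 3.1 ASYMPTOTIC RESULTS FOR SELECTION IN SBM

We begin with a general result about choosing one node from each of $k$ pools $U_1,\dots,U_k$. Such a choice $\sigma\in U_1\times\dots\times U_k$ is called a *transversal*.

**Lemma 3.1** (Selection lemma). *Fix $\beta,\epsilon,\theta\in(0,1)$ and $C_0>0$. Let $k,N\to\infty$, with $k\rho\le C_0\ln N$ and $N\ge(\ln k)^{1+2\theta}$. For $i<j$ in $[k]$, let $p_{ij},s_{ij}\in[\beta\rho,(1-\beta)\rho]$ satisfy*

$$\sum_{\{i,j\}\subseteq D}\mathrm{KL}(s_{ij}\|p_{ij})\le(1-\epsilon)|D|\ln N\qquad\text{for all }D\subseteq[k].\tag{3}$$

*Let $X$ be a random graph on disjoint pools $U_1,\dots,U_k$ of size $N$, in which pairs between $U_i$ and $U_j$ are independent edges with probability $p_{ij}$. Let $Q$ be the law of the graph on $[k]$ with independent edge probabilities $s_{ij}$. Then a transversal $\sigma$ can be chosen, as a randomized function of $X$, so that $d_{TV}(X[\sigma],Q)\to0$.*

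Each selected node supplies $\ln N$ units of information. Condition (3) says that no group of nodes needs more information than it supplies.

**Theorem 3.2** (Imitation threshold). *Assume (1), and let $(w',B')$ be a block model of cost $\Lambda=\Lambda(w',B')$.*

1. *If $\lambda<\infty$ and $\lambda\Lambda<2$, some subsampler with shares $w$ satisfies*
$$d_{TV}\big(G[S],\mathcal B(\tilde n;w',B')\big)\to0.$$
2. *If $\Lambda>0$ and $\lambda\Lambda>2$, this distance tends to one for every subsampler with shares $w$.*

Statement 1 concerns the entire law of the subgraph. Its spectrum, its motif counts and its own curvatures all behave as they would under the imitated model.

### 3.2 THE COST OF ERASING A COMMUNITY

For $M\ge2$, let $\Lambda_-$ be the minimum of $\Phi(\gamma,C)$ over all nonnegative $M\times(M-1)$ arrays $\gamma$ with row sums $w$ and all symmetric $C\in[0,1]^{(M-1)\times(M-1)}$.

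**Lemma 3.3.** *We have $\Lambda_->0$, and some block model with fewer than $M$ communities has cost at most $\Lambda_-$. If $w$ is uniform, $B_{aa}=p_{in}$, and $B_{ab}=p_{out}$ for $a\ne b$, then $\Lambda_-\le I/M$, with equality for $M=2$. Here*

$$I=\begin{cases}-2\ln\left(\sqrt{p_{in}p_{out}}+\sqrt{(1-p_{in})(1-p_{out})}\right)&\text{in the dense case},\\[2pt] \left(\sqrt{p_{in}}-\sqrt{p_{out}}\right)^2&\text{in the sparse case}.\end{cases}\tag{4}$$

## 4 LIMITS OF SUBSAMPLING FOR ESTIMATING $M$

### 4.1 ARBITRARY SUBSAMPLERS

Call an estimator *consistent* if, for every block model $(w',B')$, it returns the correct number of communities w.h.p. on a sample from $\mathcal B(\tilde n;w',B')$.

For the upper bounds we use the following estimator. Let $\tau:[k]\to[m]$ be a labeling and $C\in[0,1]^{m\times m}$ a symmetric matrix. A graph on $[k]$ with adjacency matrix $H$ is *$\xi$-close* to $(\tau,C)$ if

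$$\Big|\sum_{i\in U,\,j\in U'}\big(H_{ij}-\rho C_{\tau_i\tau_j}\big)\Big|\le\xi\rho k^2\qquad\text{for all }U,U'\subseteq[k].\tag{5}$$

Let $\widehat M_\xi(H)$ be the least $m$ for which such a pair exists, or infinity if there is none. We take $\xi=(\tilde n\rho)^{-1/3}$ if $0<\lambda<\infty$, and $\xi=(\ln(n\rho)/(\tilde n\rho))^{1/3}$ if $\lambda=\infty$.

**Theorem 4.1** (Subsample size needed to estimate $M$). *Assume (1) and $M\ge2$.*

1. *If $\lambda<2/\Lambda_-$, some subsampler with shares $w$ makes every consistent estimator underestimate $M$ w.h.p.*
2. *If $\lambda>2/\Lambda_-$, then $\widehat M_\xi$ is consistent, and $\widehat M_\xi(G[S])\ge M$ w.h.p. for every subsampler with shares $w$.*
3. *If $\lambda<\infty$, then for every fixed $M'>M$, some subsampler with shares $w$ makes every consistent estimator return $M'$ w.h.p.*
4. *If $\lambda=\infty$, then $\widehat M_\xi(G[S])=M$ w.h.p. for every subsampler with shares $w$.*

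When $\rho=n^{-o(1)}$, every size with $0<\lambda<2/\Lambda_-$ satisfies $\tilde n\rho/\ln\tilde n\to\infty$. Hence that condition and coverage of the communities cannot by themselves rule out underestimation. Averaging over a fixed number of runs does not help, since each run fails w.h.p.

For very sparse graphs, the same condition is stronger than necessary. If $n\rho=(\ln n)^2$, it requires $\tilde n\rho\gg\ln n$, whereas $\tilde n\rho\gg\ln\ln n$ already gives a two-sided guarantee.

### 4.2 ORG-SUB FOR ESTIMATING $M$

The next theorem shows that following the curvature gradient up to a tolerance does not lower the threshold.

**Theorem 4.2** (Sharp threshold for ORG-sub with tolerance). *Assume (1), with $\rho\equiv1$ and $\tilde n=o(n)$. Let $\pi=(1/2,1/2)$, let both communities have the same $p_{in}>p_{out}$, and fix*
$$0<\eta<g:=\frac{(p_{in}-p_{out})^2}{2(p_{in}+p_{out})}.$$

1. *Every $\eta$-run has shares $(1/2,1/2)$. It satisfies $\widehat M_\xi(G[S])\ge2$ w.h.p. if $\lambda>4/I$, and $\widehat M_\xi(G[S])=2$ w.h.p. if $\lambda=\infty$.*
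2. *If $\lambda<4/I$, the output of some $\eta$-run is within total variation distance $o(1)$ of the Erdős–Rényi graph $G(\tilde n,s)$, where $s=e^{I/2}\sqrt{p_{in}p_{out}}$.*

For example, take $p_{in}=0.8$ and $p_{out}=0.1$, probabilities used in the simulations of Wu et al. (2023). Then $I=\ln2$ and $s=0.4$. With $(4-\epsilon)\log_2n$ nodes, a run can take half of its nodes from each community and still return a graph indistinguishable from $G(\tilde n,0.4)$. With $(4+\epsilon)\log_2n$ nodes, no run can hide the communities.

### 4.3 COMPUTATIONAL ANALYSIS

We do not claim that $\widehat M_\xi$ or the subsamplers above are efficient. The order $\ln(n\rho)$, however, is already reached by a single greedy scan.

**Proposition 4.3.** *Assume (1), and let $B_{aa}=p_{in}^{(a)}>p_{out}=B_{ab}$ for $a\ne b$. Suppose that, for a fixed $\epsilon>0$ and all $a$,*
$$w_a\tilde n\,\ln\frac{1-\rho p_{out}}{1-\rho p_{in}^{(a)}}\le(1-\epsilon)\ln(n\rho).$$
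*Given the partition and the parameters, a linear-time subsampler with shares $w$ has output within total variation distance $o(1)$ of $G(\tilde n,\rho p_{out})$.*

## 5 CONCLUSION

Reaching every community does not ensure that a subsample preserves the number of communities. For fixed block models with $n\rho\ge(\ln n)^{1+c}$, we determined the subsample size at which it does, including the sharp constant for underestimation. Our lower bounds are worst-case over subsamplers, or over the choices within a tolerance. They make no claim about ORG-sub with exact maximization. It remains open whether polynomial-time subsamplers can reach the constant $2/\Lambda$, and whether Theorem 3.2 holds whenever $n\rho\to\infty$.

## REFERENCES

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 2014.

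P. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 2009.

S. Chakrabarty, S. Sengupta, and Y. Chen. Network cross-validation and model selection via subsampling. arXiv:2504.06903, 2025.

J. Deng, D. Huang, X. Chang, and B. Zhang. Subsampling-based modified Bayesian information criterion for large-scale stochastic block models. arXiv:2304.06900, 2023.

M. Doležal, J. Hladký, and A. Máthé. Cliques in dense inhomogeneous random graphs. *Random Structures & Algorithms*, 2017.

N. Fountoulakis, R. Kang, and C. McDiarmid. Largest sparse subgraphs of random graphs. *European Journal of Combinatorics*, 2014.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

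V. Kotharkar. LLY Ricci reweighting in stochastic block models: Uniform curvature concentration and finite-horizon tracking. arXiv:2603.11060, 2026.

T. Li, E. Levina, and J. Zhu. Network cross-validation by edge sampling. *Biometrika*, 2020.

Y. Lin, L. Lu, and S.-T. Yau. Ricci curvature of graphs. *Tohoku Mathematical Journal*, 2011.

C. McDiarmid. Clutter percolation and random graphs. *Mathematical Programming Study*, 1980.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

N. Verzelen and E. Arias-Castro. Community detection in sparse random networks. *Annals of Applied Probability*, 2015.

S. Wu, H. Cheng, J. Cai, P. Ma, and W. Zhong. Subsampling in large graphs using Ricci curvature. *ICLR*, 2023.

# Appendix

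## A PROOF DETAILS

### A.1 TWO TOOLS

We use the finite form of Strassen's theorem (Strassen, 1965). Given laws $\mu,Q$ on finite sets and a relation between those sets, there is a coupling that violates the relation with probability
$$\max_{\mathcal A}\big[Q(\mathcal A)-\mu\{x:\ x\text{ is related to some member of }\mathcal A\}\big].$$

We also use the spread lemma (Frankston et al., 2021), which holds with an absolute constant $K$. Let $F$ be a random subset of a finite set, with $|F|\le\ell$ for some $\ell\ge2$ and $P(T\subseteq F)\le x^{|T|}$ for all $T$. Keep each element independently with probability $Kx\ln\ell\le1$. Then the kept set contains a member of the support of $F$ with probability at least $1/2$.

**Lemma A.1** (Weighted spread lemma). *Suppose that $|F|\le\ell$ with $\ell\ge2$, and that $P(T\subseteq F)\le\prod_{e\in T}(\phi\,\omega_e)$ for all $T$, where $\omega_e\in(0,1]$. Keep each $e$ independently with probability $\omega_e$. If $\phi\ln\ell\to0$, the kept set contains a member of the support of $F$ w.h.p.*

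*Proof.* Let $t=\min_e\omega_e$, and replace $e$ by $\lfloor\omega_e/t\rfloor\ge\omega_e/(2t)$ copies. Lift $F$ by choosing an independent uniform copy of each of its elements. The lift satisfies the hypothesis of the spread lemma with $x=2\phi t$.

Take $j=\lfloor1/(2K\phi\ln\ell)\rfloor$ independent samples of the copies, each at rate $Kx\ln\ell$. All of them fail with probability at most $2^{-j}\to0$. Their union has rate at most $t$, so it contains a copy of $e$ with probability at most $\omega_e$, independently over $e$. $\square$

### A.2 PROOF OF LEMMA 3.1

By Strassen's theorem, it suffices to show, for each fixed $a_0>0$, that

$$P\big(X[\sigma]\in\mathcal A\text{ for some transversal }\sigma\big)\to1\tag{6}$$

uniformly over families $\mathcal A$ with $Q(\mathcal A)\ge a_0$. Indeed, we can then couple $X$ with $H\sim Q$ so that w.h.p. some transversal induces $H$. The selection rule draws $H$ given $X$ and outputs such a transversal if there is one, and an arbitrary transversal otherwise.

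**Step 1: comparison with a model that has wild pairs.** Fix a small $\delta\in(0,\beta/4]$, to be chosen in Step 2. For a pair $e$ between $U_i$ and $U_j$, write $p_e=p_{ij}$. Draw independent symbols $Y_e\in\{0,1,\dagger\}$ with
$$P(Y_e=1)=(1-2\delta)p_e,\qquad P(Y_e=\dagger)=4\delta p_e.$$
Given $Y$, declare each $e$ *wild* independently, with probability $\omega_e=\delta p_e$ if $Y_e=0$ and $\omega_e=\delta$ otherwise.

Define a list $L_e$ of available values. It is $\{0,1\}$ if $e$ is wild and $\{Y_e\}\cap\{0,1\}$ otherwise. The lists are independent, and

$$P(1\in L_e)\le(1-2\delta+\delta+4\delta^2)p_e\le p_e,\qquad P(0\notin L_e)=(1+2\delta)(1-\delta)p_e\ge p_e.\tag{7}$$

A *witness* is a transversal $\sigma$ together with a graph $H\in\mathcal A$ such that $H_{ij}\in L_{\sigma_i\sigma_j}$ for all $i<j$.

Take $X$ independent of the lists, and replace each $L_e$ by $\{X_e\}$, one pair at a time. At the step for $e$, condition on all other current lists. If some witness avoids $e$, the replacement changes nothing. Otherwise, since a witness uses only one value at $e$, there is a set $A\subseteq\{0,1\}$ such that a witness exists exactly when the list at $e$ meets $A$. By (7), $P(L_e\cap A\ne\emptyset)\le P(X_e\in A)$.

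Thus no replacement decreases the probability that a witness exists. After all replacements, this is the probability in (6). It therefore suffices to find a witness for the original lists w.h.p.

**Step 2: typical graphs.** Let $Q_{ij}$ be the Bernoulli$(s_{ij})$ law, and let $P'_{ij}$ be the law of $Y_e$ for a pair between $U_i$ and $U_j$. Put
$$R_D(H)=\prod_{\{i,j\}\subseteq D}\frac{Q_{ij}(H_{ij})}{P'_{ij}(H_{ij})}.$$
For some $C_1=C_1(\beta)$, the logarithm of a factor has absolute value at most $C_1$ at an edge and at most $C_1\rho$ at a non-edge. Its mean under $Q$ is $\mathrm{KL}(s_{ij}\|p_{ij})+O_\beta(\delta\rho)$. By (3) and $k\rho\le C_0\ln N$, we can fix $\delta$ so that

$$E_Q\ln R_D\le(1-3\epsilon/4)|D|\ln N\qquad\text{for all }D.\tag{8}$$

Consider any graph on $[k]$ with independent edge probabilities at most $2\rho$. By Chernoff's inequality and a union bound, the probability that some $j$ nodes span at least $xj$ edges is at most

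$$\left[\frac{ek}{j}\left(\frac{eC_0\,j\ln N}{xk}\right)^{x}\right]^j.\tag{9}$$

We apply this bound twice, summing over $j\ge1$ each time.

(a) For $x=1+\theta$ and $j\le k/\sqrt N$, the bracket is $O(N^{-\theta/2}\ln^2N)=o(1)$. So w.h.p. every set of $j\le k/\sqrt N$ nodes spans at most $(1+\theta)j$ edges.

(b) Fix $\zeta>0$ and $0<b\le\zeta/(e^2C_0)$ such that $C_1(\zeta+C_0b)\le1/4$. For $x=\zeta\ln N$ and $j\le bk$, the bracket is at most $(e^2C_0/\zeta)e^{1-x}=o(1)$. So w.h.p. every set of $j\le bk$ nodes spans at most $\zeta j\ln N$ edges.

Call $H$ *typical* if, for all $D$,

$$R_D(H)\le N^{|D|/4}\ \text{ when }|D|\le bk,\qquad R_D(H)\le N^{(1-\epsilon/2)|D|}\ \text{ when }|D|>bk.\tag{10}$$

Under $Q$, the first condition holds w.h.p., because (b) gives $\ln R_D\le C_1(\zeta|D|\ln N+\rho|D|^2)$. For the second, $\ln R_D$ is a sum of bounded independent terms with total variance $O(k^2\rho)=O(k\ln N)$. By (8) and Bernstein's inequality, each $D$ fails with probability $e^{-\Omega(k\ln N)}$, and there are at most $2^k$ sets.

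Hence the family $\mathcal A'$ of typical members of $\mathcal A$ eventually has $a:=Q(\mathcal A')\ge a_0/2$.

**Step 3: planting and resampling.** Draw a uniform transversal $\sigma$ and a graph $H\sim Q(\cdot\mid\mathcal A')$, with $\sigma,H,Y$ independent. Obtain $Y^*$ from $Y$ by overwriting $Y[\sigma]$ with $H$. Define
$$f(\sigma,y)=a^{-1}R_{[k]}(y[\sigma])\,\mathbf 1\{y[\sigma]\in\mathcal A'\},\qquad Z(y)=N^{-k}\sum_\sigma f(\sigma,y).$$
The joint mass function of $(\sigma,Y^*)$ is $N^{-k}f(\sigma,y)P(Y=y)$. In particular, $P(Z(Y^*)\le z)\le z$ for all $z>0$.

Using fresh randomness, draw $\sigma'$ from the conditional law of $\sigma$ given $Y^*$. Then $Y^*[\sigma']\in\mathcal A'$. Let $D=\{i:\sigma_i=\sigma'_i\}$. We have

$$P\big(|D|>k/\sqrt N\big)\le z+\frac{1}{zN^{2k}}\sum_{\sigma,\sigma':\,|D|>k/\sqrt N}E\big[f(\sigma,Y)f(\sigma',Y)\big].\tag{11}$$

Two fixed transversals share only the pairs inside $D$. Each remaining likelihood ratio in $f(\sigma',Y)$ is independent of $Y[\sigma]$ and has mean one, where $Q_{ij}(\dagger)=0$. Since $Ef(\sigma,Y)=1$, the expectation in (11) is at most $a^{-1}\max_{H\in\mathcal A'}R_D(H)$.

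A given $D$ arises from at most a fraction $N^{-|D|}$ of the pairs $(\sigma,\sigma')$. By (10) and $\binom kj\le(ek/j)^j$, the second term of (11) is at most
$$\frac1{za}\Big[\sum_{j\ge1}\big(eN^{-1/4}\big)^j+2^kN^{-\epsilon bk/2}\Big]=\frac{o(1)}z.$$
Letting $z\to0$ slowly shows that $|D|\le k/\sqrt N$ w.h.p.

Let $J$ be the graph on $[k]$ formed by the pairs with $H_{ij}=1$ or $Y_{\sigma_i\sigma_j}\ne0$. If $H$ were drawn from $Q$, the edges of $J$ would be independent with probabilities at most $2\rho$. Conditioning on $\mathcal A'$ multiplies probabilities by at most $1/a$. So, by (a), the following event $\mathcal E$ holds w.h.p.:
$$\text{every }D'\subseteq D\text{ spans at most }(1+\theta)|D'|\text{ edges of }J.$$

Let $F$ be the set of pairs $\sigma_i\sigma_j$, with $i,j\in D$, at which $Y$ and $Y^*$ differ. These are the only pairs of $\sigma'$ at which they differ, and each corresponds to an edge of $J$. If every pair of $F$ is wild, then $(\sigma',Y^*[\sigma'])$ is a witness.

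**Step 4: covering $F$ by wild pairs.** W.h.p., $Y$ satisfies $P(\mathcal E\mid Y)\ge1/2$. Fix such a $Y$, and let $\nu$ be the law of $F$ given $Y$ and $\mathcal E$. Its support consists of sets of size at most $2k$, and any one of them yields a witness if all its pairs are wild.

Let $T\ne\emptyset$ satisfy $\nu(T\subseteq F)>0$. By the definition of $\mathcal E$, the pairs in $T$ cover at least $|T|/(1+\theta)$ nodes. The event $T\subseteq F$ requires $\sigma$ to contain all these nodes. It also requires each $e\in T$ with $Y_e=0$ to correspond to an edge of $H$. Since $\sigma,H,Y$ are independent,
$$\nu(T\subseteq F)\le\frac2a\,N^{-|T|/(1+\theta)}\rho^{|\{e\in T:\,Y_e=0\}|}\le\prod_{e\in T}(\phi\,\omega_e),\qquad \phi=\frac{2N^{-1/(1+\theta)}}{a\beta\delta}.$$
The assumption $N\ge(\ln k)^{1+2\theta}$ gives $\phi\ln(2k)\to0$. By Lemma A.1, a witness exists w.h.p. All estimates depend on $\mathcal A$ only through $a_0$, which proves (6). $\square$

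### A.3 PROOF OF THEOREM 3.2

From now on write $k=\tilde n$. We need two lemmas that hold simultaneously for all subsets of nodes.

**Lemma A.2.** *Let $k\le n'$, $\xi\le1$ and $\xi^2k\rho/\ln(en'/k)\to\infty$. W.h.p., every $k$-node induced subgraph of a sample from $\mathcal B(n';\pi',B')$ is $\xi$-close to its true labeling and $B'$.*

*Proof.* Condition on the labels, and fix the subgraph and the sets $U,U'$. The diagonal contributes at most $\rho k=o(\xi\rho k^2)$ to (5). The rest is a sum of independent centered terms bounded by $2$, with total variance at most $2\rho k^2$. Bernstein's inequality bounds the failure probability by $2e^{-\Omega(\xi^2\rho k^2)}$. There are at most $(4en'/k)^k$ choices. $\square$

**Lemma A.3.** *Let $\lambda>0$ and fix $m$. There are events $\mathcal E_n$, holding w.h.p., with the following property. Along any subsequence, take $G\in\mathcal E_n$ and a $k$-set $S$ such that $G[S]$ is $o(1)$-close to a pair $(\tau,C_n)$ with $m$ labels. If $C_n\to C$, and the joint proportions of true labels and $\tau$-labels in $S$ tend to $\gamma$, then $\Phi(\gamma,C)\le2/\lambda$.*

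*Proof.* Condition on the labels and put $L=Mm$. Consider disjoint sets $W_x\subseteq V_a$, indexed by $x=(a,a')\in[M]\times[m]$, of total size $t$. For each unordered pair $x,y$, possibly equal, let $N_{xy}$ be the number of node pairs between $W_x$ and $W_y$. Let $\hat p_{xy}$ be their edge frequency and $p_{xy}$ their edge probability. Put
$$\Psi=\sum_{\{x,y\}}N_{xy}\,\mathrm{KL}(\hat p_{xy}\|p_{xy}).$$
For fixed sets, each vector of edge counts has probability at most $e^{-\Psi}$. There are at most $(t^2+1)^{L^2}\le e^{L^2t}$ such vectors and at most $(eLn/t)^t$ choices of the sets. Hence, except with probability $\sum_{t\ge\sqrt k}e^{-t}=o(1)$, all choices with $t\ge\sqrt k$ satisfy

$$\Psi\le t\ln(n/t)+(L^2+\ln L+2)\,t.\tag{12}$$

Let $\mathcal E_n$ be this event.

Given a nonzero $u$ with $0\le u\le\gamma$, choose $W_x\subseteq S$ with joint label $x$ and size $(u_x+o(1))k$, taking it empty if $u_x=0$. By (5), $\hat p_{xy}/\rho\to C_{a'b'}$ for all $x=(a,a')$ and $y=(b,b')$ in the support of $u$. Therefore
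$$\Psi=\frac{k^2\rho}2\Big(\sum u_{aa'}u_{bb'}\,h(C_{a'b'},B_{ab})+o(1)\Big).$$
Since eventually $k\rho\ge1$, the right side of (12) is at most $(|u|+o(1))\,k\ln(n\rho)$. So the ratio in (2) is at most $2/\lambda$. $\square$

*Proof of statement 1.* Let $\gamma$ attain $\Lambda$. Draw independent label pairs $(a_i,a_i')\sim\gamma$ for $i\in[k]$, and condition on them and on the labels of $G$. W.h.p. their empirical law $\hat\gamma$ is within $o(1)$ of $\gamma$, and every community has at least $n\min_a\pi_a/2$ nodes.

Choose disjoint pools $U_i\subseteq V_{a_i}$ of size $N=\lfloor n\min_a\pi_a/(2k)\rfloor$, without looking at the edges. Since $\lambda<\infty$, we have $N=\Omega(n\rho/\ln(n\rho))$. Thus
$$\ln N\ge(1-o(1))\ln(n\rho),\qquad k\rho=O(\ln N),\qquad N\ge(\ln k)^{1+c/2}.$$
Set $p_{ij}=\rho B_{a_ia_j}$ and $s_{ij}=\rho B'_{a'_ia'_j}$. A set $D\subseteq[k]$ has label counts $ku$ for some $u\le\hat\gamma$, so, uniformly in $D$,
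$$\sum_{\{i,j\}\subseteq D}\mathrm{KL}(s_{ij}\|p_{ij})\le\frac{k\rho}2|D|\big(\Phi(\hat\gamma,B')+o(1)\big)\le\Big(\frac{\lambda\Lambda}2+o(1)\Big)|D|\ln N.$$
Lemma 3.1 applies. Averaging its law $Q$ over the label pairs gives $\mathcal B(k;w',B')$. The selected nodes have true labels $a_1,\dots,a_k$, so the shares are $w$. $\square$

*Proof of statement 2.* Let $\mathcal T$ consist of the graphs that are $(k\rho)^{-1/3}$-close to $(\tau,B')$ for some labeling $\tau$ with proportions within $k^{-1/3}$ of $w'$. By Lemma A.2 with $n'=k$, a sample from $\mathcal B(k;w',B')$ lies in $\mathcal T$ w.h.p.

For a subsampler with shares $w$, there is a sequence $\epsilon_n\to0$ such that, w.h.p., $G\in\mathcal E_n$ and the shares of $S$ are within $\epsilon_n$ of $w$. Suppose that such an outcome had $G[S]\in\mathcal T$ for infinitely many $n$. Along a subsequence, the joint label proportions would converge to some $\gamma$ with marginals $w$ and $w'$. Lemma A.3 would give $\Lambda\le\Phi(\gamma,B')\le2/\lambda$, a contradiction. Hence $G[S]\notin\mathcal T$ w.h.p. $\square$

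### A.4 PROOF OF LEMMA 3.3

The minimum exists by compactness. If $\Phi(\gamma,C)=0$, taking $u=\gamma$ gives

$$C_{a'b'}=B_{ab}\quad\text{whenever }\gamma_{aa'}\gamma_{bb'}>0.\tag{13}$$

The array $\gamma$ has $M$ nonzero rows and fewer than $M$ columns, so two rows $a_1\ne a_2$ are positive in a common column. By (13), rows $a_1$ and $a_2$ of $B$ coincide. This contradiction shows that $\Lambda_->0$.

Now take a minimizer. Clipping the entries of $C$ to $[\min B,\max B]$ cannot increase $\Phi$, because $h(\cdot,y)$ is convex with its minimum at $y$. Delete the labels whose columns in $\gamma$ vanish, and then merge labels with equal rows in $C$. Neither operation changes $\Phi$. The result is a block model with fewer than $M$ communities and cost at most $\Lambda_-$.

For the last claim, merge communities 1 and 2, give the merged block the entry $s$, and leave the other entries unchanged. If $0\le u_1,u_2\le1/M$, then both $u_1^2+u_2^2$ and $2u_1u_2$ are at most $(u_1+u_2)/M$, with equality at $u_1=u_2=1/M$. Therefore
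$$\Phi=\frac{h(s,p_{in})+h(s,p_{out})}M.$$
By differentiation, the numerator has minimum $I$. It is attained at $s=e^{I/2}\sqrt{p_{in}p_{out}}$ in the dense case and at $s=\sqrt{p_{in}p_{out}}$ in the sparse case. For $M=2$, merging is the only possible choice of $\gamma$. $\square$

### A.5 PROOF OF THEOREM 4.1

Statement 1 follows by applying Theorem 3.2 to the model supplied by Lemma 3.3.

For statement 2, first let $H\sim\mathcal B(k;w',B')$ have $M'$ communities. By Lemma A.2, w.h.p. $H$ is $\xi$-close to its true labeling and $B'$, and its label proportions are $w'+o(1)$. In particular, $\widehat M_\xi(H)\le M'$. Suppose that, for infinitely many $n$, such an $H$ were also $\xi$-close to a pair with fewer labels. Pass to a subsequence along which the matrices and the joint label proportions converge. Comparing the two bounds (5) on the joint label classes gives (13) with $B'$ in place of $B$, which is impossible. So $\widehat M_\xi$ is consistent.

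Next, argue as in the proof of Theorem 3.2(2), with $m=M-1$ and empty labels allowed. If $\widehat M_\xi(G[S])<M$ occurred infinitely often with $G\in\mathcal E_n$ and shares tending to $w$, a convergent subsequence and Lemma A.3 would give $\Lambda_-\le2/\lambda$. This contradicts $\lambda>2/\Lambda_-$.

For statement 3, start from $(w,B)$, split community 1 into $M'-M+1$ equal parts, and add $t>0$ to the diagonal entry of each part. For small $t$, this is a block model with $M'$ communities. Its cost tends to zero with $t$, so Theorem 3.2 applies for some fixed $t$.

For statement 4, eventually $\ln(en/k)\le\ln(en\rho)$, so Lemma A.2 applies with $n'=n$. W.h.p., $\widehat M_\xi(G[S])\le M$ for every $k$-set $S$. Statement 2 gives the reverse inequality. $\square$

### A.6 PROOF OF THEOREM 4.2

Write $p=p_{in}$ and $q=p_{out}$.

**Curvatures.** By Chernoff's inequality and union bounds, the following hold w.h.p., uniformly over nodes and pairs.

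- Each node has $(p/2+o(1))n$ neighbors in its own community and $(q/2+o(1))n$ in the other.
- Two nodes have $((p^2+q^2)/2+o(1))n$ common neighbors if they are in the same community, and $(pq+o(1))n$ otherwise.
- Any two disjoint sets of at least $\sqrt n$ nodes are joined by an edge.

Let $xy$ be an edge with $t$ common neighbors. The common mass of $m_x$ and $m_y$ is $t/((p+q)n)+o(1)$. All other mass must move a distance of at least one, so this is an upper bound on $\kappa(x,y)$.

Conversely, leave the common mass in place and move mass $1/2-o(1)$ from $x$ to $y$. A maximal matching between the remaining neighbors of $x$ and those of $y$ misses only $o(n)$ nodes, by the first and third properties. Transport along this matching leaves mass $o(1)$, which can be moved a distance of at most three. Hence $\kappa(x,y)=t/((p+q)n)+o(1)$.

The gradient is therefore $g+o(1)$ between a within-community edge and a between-communities edge. It is $o(1)$ between two edges of the same type.

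**Statement 1.** Since $0<\eta<g$, the admissible steps are exactly those that add a new node and change the edge type. Such steps always exist, because $k=o(n)$. A step inside one community is followed by a step that adds a node of the other. So the two counts differ by $O(1)$, and Theorem 4.1 applies with $\Lambda_-=I/2$.

**Statement 2.** Condition on the labels. The number of edges of $G$, divided by its mean, tends to one in $L^1$. Up to an error $o(1)$ in total variation, we may therefore condition on the starting edge $v_1v_2$ and treat all other pairs as independent with their original probabilities.

Let $c_1,c_2\in\{1,2\}$ be the labels of $v_1,v_2$, and define $c_{i+2}=3-c_i$. Expose the edges at $v_1$ and $v_2$. For each $i=3,\dots,k$, draw two independent Bernoulli$(s)$ bits. Choose a pool $U_i\subseteq V_{c_i}\setminus\{v_1,v_2\}$ of nodes whose adjacencies to $v_1,v_2$ equal these bits. Each combination of label and adjacencies has $\Omega(n)$ nodes w.h.p., so the pools can be disjoint and of a common size $N=\Theta(n/k)$.

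The labels $c_i$ are balanced up to $O(1)$. By the calculation in Section A.4, the left side of (3) with $s_{ij}=s$ is at most $(\lambda I/4+o(1))|D|\ln N$. Apply Lemma 3.1 to the pools and add $v_1,v_2$. The resulting graph $H$ on $[k]$ is within $o(1)$ of $G(k,s)$ conditioned on containing the edge $12$. After a random relabeling, this conditioned law has density $|E(H)|/\big(s\binom k2\big)$ with respect to $G(k,s)$. This density tends to one in $L^1$.

It remains to realize the selected nodes as an $\eta$-run. It suffices to find a Hamilton path of $H$ that starts with $1,2$ and whose $i$-th node has label $c_i$, because the edge types along such a path alternate.

Take a uniformly random path of this form in the complete graph on $[k]$, and let $F$ be its edge set without $12$. Let $k_1,k_2\ge k/3$ count the labels among $3,\dots,k$, so that there are $k_1!\,k_2!$ paths. Fix a set $T$ of $j$ pairs, and orient them in one of $2^j$ ways. If the orientation occurs along a path, its heads are distinct. Let $j_1,j_2$ count the heads with each label. A path containing these oriented edges is determined by the order of the other nodes within each label. Its probability is thus at most
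$$\prod_{c=1}^2\frac{(k_c-j_c)!}{k_c!}\le(3e/k)^j.$$
Hence $P(T\subseteq F)\le(6e/k)^{|T|}$. Lemma A.1, with $\omega_e=s$ and $\phi=6e/(sk)$, shows that the path exists w.h.p. The run follows it when it exists and makes arbitrary admissible steps otherwise. $\square$

### A.7 PROOF OF PROPOSITION 4.3

Write $p_a=\rho p_{in}^{(a)}$, $q=\rho p_{out}$ and $t_a=(p_a-q)/(1-q)$. Mark each edge inside $V_a$ independently with probability $t_a/p_a$. Each pair inside $V_a$ is then marked independently with probability $t_a$. Given the marks, every unmarked pair of $G$ is independently an edge with probability $q$, since $(p_a-t_a)/(1-t_a)=q$.

Choose integers $k_a=w_ak+O(1)$ with sum $k$. Scan $V_a$ and accept a node if it has no marked edge to an accepted node, until $k_a$ nodes are accepted. Each node is accepted with conditional probability at least $(1-t_a)^{k_a}$. The expected length of the scan is therefore at most
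$$k_a(1-t_a)^{-k_a}=O\big(k\,(n\rho)^{1-\epsilon}\big)=o(n),$$
because the hypothesis implies $k\rho=O(\ln(n\rho))$. By Markov's inequality, all scans succeed w.h.p. The selection uses only the marks, and the selected set contains no marked pair. On success, its induced graph therefore has exactly the law $G(k,q)$. $\square$

## B RELATED WORK ON SELECTION IN RANDOM GRAPHS

**Subgraphs of atypical density.** Fountoulakis et al. (2014) determine the largest induced subgraphs of low density in Erdős–Rényi graphs. Doležal et al. (2017) determine the clique number of dense inhomogeneous random graphs, and the maximum over $u\le\gamma$ in (2) parallels their condition on sub-distributions. These results concern the existence of a subgraph with a given density, whereas Theorem 3.2 prescribes its full law.

**Proof techniques.** The truncation in Step 2 of Lemma 3.1 follows the truncated second moment method of Arias-Castro & Verzelen (2014). The pair-by-pair replacement in Step 1 is McDiarmid's (1980) comparison argument. Planting and resampling in Step 3 come from the proof by Mossel et al. (2022) of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). The spread lemma alone applies to monotone properties and loses a logarithmic factor. The list model lets us apply it to induced subgraphs, and only to a small set of leftover pairs, so the leading constant is preserved. Condition (5) uses the cut norm of Frieze & Kannan (1999).

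**Curvature.** The matching argument in Section A.6 is that of Lin et al. (2011). Kotharkar (2026) proves uniform curvature concentration for the balanced two-block model. We include the short dense-case proof for completeness.
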